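# A short proof of sharp minimax hazard rate estimation for left truncated and right censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich and Chu (2018) found the exact asymptotic minimax MISE for a hazard rate observed under left truncation and right censoring. Their result concerns shrinking Sobolev neighborhoods of an anchor hazard, on a fixed interval where the anchor and the probability of being at risk are bounded away from zero. They also showed that a blockwise estimator attains this risk when the anchor is smooth. We give a short, self-contained proof of these results. The lower bound uses one random trigonometric polynomial with a smooth amplitude, without partitioning the interval. Adaptation follows from a deterministic inequality for block shrinkage and the formula for the square of a martingale. The lifetime is assumed independent of the pair of truncating and censoring times, but that pair may be dependent and have atoms. For such pairs the sharp constant had been left open.

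**Keywords** Adaptation · Counting process · MISE · Sharp minimax · Survival analysis · Van Trees inequality

## 1 Introduction

Let $X^*$ be a lifetime with density $f^{X^*}$. Its hazard rate $h$ and survivor function $G_h$ determine each other through

$$h(x)=\frac{f^{X^*}(x)}{G_h(x)},\qquad G_h(x)=\exp\Big\{-\int_0^xh(u)\,du\Big\}.\tag{1}$$

We wish to estimate $h$ on an interval $[a,a+b]$ from a sample subject to left truncation and right censoring (LTRC). Accuracy is measured by the mean integrated squared error (MISE).

We first recall what is known. Exact minimax constants for Sobolev classes go back to Pinsker (1980), and their attainment by blockwise shrinkage to Efromovich and Pinsker (1984). Efromovich (2016) obtained the constant for a hazard rate and direct observations, and Efromovich (2024) treats conditional hazards under right censoring. The LTRC theory is due to Efromovich and Chu (2018), cited below as EC. For mutually independent continuous variables, their Theorems 1 and 2 give the minimax MISE over two local classes, and their Theorem 3 shows that a data-driven estimator attains it. Their Theorem 4 gives the rate, without the constant, when the truncating and censoring times are dependent.

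The existing arguments have three laborious parts.

The first is the lower bound. Its derivation from the van Trees inequality (Gill and Levit 1995) is well established; see Belitser and Levit (1995), Schipper (1996) and Dalelane (2005). For a hazard, however, the noise level depends on $x$. Applying the inequality to each cosine coefficient then gives the harmonic mean of the noise level, while the sharp constant involves the arithmetic mean. The usual remedy is to cut the interval into a growing number of pieces, each with its own tapered basis and prior, and to optimize over the pieces. Galtchouk and Pergamenshchikov (2010) carry this out for regression with a continuous variance function, following a scheme of Nussbaum (1985).

The second is the analysis of the empirical Fourier coefficients. EC expand the reciprocal of the number at risk and evaluate the resulting multiple sums. For their second class they also build a separate polynomial–cosine estimator.

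The third is adaptation. Oracle inequalities for blockwise rules commonly rely on Gaussian identities or on deviation bounds for the block energies, as in Cavalier and Tsybakov (2001) and Rigollet (2006). In the LTRC problem the noise level has to be estimated as well.

We replace these parts as follows.

1. The prior is a single random trigonometric polynomial multiplied by a fixed smooth approximation of the local standard deviation. This factor makes the Fisher information nearly constant and enforces the boundary conditions. No continuity of the noise level is needed.
2. Outside one negligible event, the errors of the Fourier coefficients are martingale integrals. One linear risk calculation then serves both classes and the adaptive estimator.
3. A deterministic inequality reduces adaptation to a second moment bound. The estimated noise level is recognized as a quadratic variation, so its consistency never has to be proved.

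Several ingredients are borrowed. The linear weights and prior variances are Pinsker's. Bounded, nearly Gaussian priors and projection of the estimator onto a ball appear in Dalelane (2005), who follows Schipper (1996) and multiplies a trigonometric polynomial by a flat-top function. The martingale approach to hazards is that of Aalen (1978) and Ramlau-Hansen (1983); Reynaud-Bouret (2006) uses it for model selection. Lemma 1 turns the geometric picture of shrinkage in Stein (1956) and Brown and Zhao (2012) into an inequality for a thresholded rule. EC place their proofs of the lower bounds and of adaptation in an online supplement, which we have not consulted. For those two parts our comparison is with the methods cited above. No result of EC is used in our proofs.

Section 2 describes the model, Sect. 3 states the results, and Sect. 4 proves them.

## 2 The LTRC model

Let $T^*$ and $Z^*$ be nonnegative truncating and censoring times with an arbitrary joint distribution, and let $X^*$ be independent of $(T^*,Z^*)$. We observe $n$ independent copies $(T_l,Y_l,\Delta_l)$ of a triplet $(T,Y,\Delta)$. Its law is that of

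$$(T^*,\ \min(X^*,Z^*),\ I(X^*\le Z^*))$$

given $T^*\le\min(X^*,Z^*)$. The conditioning event has probability $p_h=\mathbb E\{I(T^*\le Z^*)G_h(T^*)\}$, which is positive under Assumption A below. The probability of being at risk at time $x$ is

$$g_h(x):=\mathbb P_h(T\le x\le Y)=p_h^{-1}\,\mathbb P(T^*\le x\le Z^*)\,G_h(x).\tag{2}$$

Given $(T^*,Z^*)$, an uncensored observation at $y$ contributes $h(y)G_h(y)\,dy$ to the likelihood, and a censored one contributes $G_h(y)$. Hence

$$\mathbb P_h(Y\in dx,\ \Delta=1)=h(x)g_h(x)\,dx.\tag{3}$$

For the same reason, if $h=h_0+q$ and $q$ vanishes wherever $h_0$ does, then one observation has likelihood ratio

$$\frac{d\mathbb P_h}{d\mathbb P_{h_0}}=\frac{p_{h_0}}{p_h}\Big(1+\frac{q(Y)}{h_0(Y)}\Big)^{\Delta}\exp\Big\{-\int_0^Yq(u)\,du\Big\},\tag{4}$$

with $0/0:=0$. Next, set

$$N(x):=\sum_{l=1}^n\Delta_lI(Y_l\le x),\qquad R(x):=\sum_{l=1}^nI(T_l\le x\le Y_l),\qquad dM:=dN-Rh\,dx.\tag{5}$$

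Given the pairs $(T_l,Z_l)$ of the sampled individuals, their lifetimes are independent with hazards $h(x)I(x\ge T_l)$. Use the filtration that reveals these pairs at time zero and the lifetimes as they end. Then $N$ has unit jumps and predictable intensity $Rh$. The standard isometry for counting processes (Andersen et al. 1993, Chap. II) states that, for every bounded predictable process $H$ on an interval where $h$ is integrable,

$$\mathbb E_h\int H\,dM=0,\qquad \mathbb E_h\Big(\int H\,dM\Big)^2=\mathbb E_h\int H^2Rh\,dx.\tag{6}$$

We also use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990): the empirical distribution function $\hat F$ of $n$ independent observations from any $F$ satisfies $\mathbb P(\sup|\hat F-F|>t)\le2e^{-2nt^2}$ for all $t>0$.

## 3 Asymptotic theory

Fix $a,b,Q>0$, an integer $\alpha\ge1$, the law of $(T^*,Z^*)$, and an anchor hazard $h_0$. Put $D:=[a,a+b]$. Integrals without limits are over $D$, and $\langle f,g\rangle:=\int fg$, $\|f\|^2:=\int f^2$. The cosine basis on $D$ is

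$$\varphi_0:=b^{-1/2},\qquad\varphi_j(x):=(2/b)^{1/2}\cos(\pi j(x-a)/b),\quad j\ge1.$$

**Assumption A** The lifetime $X^*$ is independent of $(T^*,Z^*)$, and

$$\int_0^{a+b}h_0(x)\,dx<\infty,\qquad\inf_{x\in D}h_0(x)>0,\qquad\inf_{x\in D}\mathbb P(T^*\le x\le Z^*)>0.\tag{7}$$

The hypotheses of each of the four theorems of EC imply Assumption A. The restriction $\alpha\ge1$ is also theirs; see their Sect. 3.2.

### 3.1 Sharp lower bound

Call a function $q$ a *small perturbation* if it vanishes outside $D$ and $\sup|q|<1/\ln n$. We always take $n$ so large that $1/\ln n<\frac12\inf_Dh_0$, which makes $h_0+q$ a hazard. The first class of EC is

$$\mathcal S_n:=\Big\{h_0+q:\ q\text{ is a small perturbation},\ \sum_{j\ge1}(\pi j/b)^{2\alpha}\langle q,\varphi_j\rangle^2\le bQ\Big\}.\tag{8}$$

Their second class, $\mathcal S_n^*$, consists of all $h_0+q$ where $q$ is an $\alpha$ times differentiable small perturbation such that

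$$q=0\text{ outside }(a+\gamma_n,\,a+b-\gamma_n),\qquad\int q=0,\qquad\|q^{(\alpha)}\|^2\le bQ,\tag{9}$$

with $\gamma_n:=[3\ln\ln n]^{-2}$.

Note that $\mathcal S_n^*\subset\mathcal S_n$. Indeed, the functions $(\pi j/b)^{-\alpha}\varphi_j^{(\alpha)}$, $j\ge1$, are orthonormal. Integration by parts shows that $q^{(\alpha)}$ has coefficients $(\pi j/b)^\alpha\langle q,\varphi_j\rangle$ in this system, and Bessel's inequality applies.

Define the local noise level and its mean, the coefficient of difficulty, by

$$v(x):=\frac{h_0(x)}{g_{h_0}(x)},\qquad d:=\frac1b\int v.\tag{10}$$

By (7), $v$ is integrable and bounded away from zero on $D$. Set

$$r_n:=b\,[Q(2\alpha+1)]^{1/(2\alpha+1)}\Big[\frac{\alpha\,d}{\pi(\alpha+1)\,n}\Big]^{2\alpha/(2\alpha+1)}.\tag{11}$$

As in EC, a *dealer estimator* may use the sample, the law of $(T^*,Z^*)$, and all parameters of the class, including $h_0$.

**Theorem 1** *Let Assumption A hold, and let $\mathcal F_n$ be either $\mathcal S_n$ or $\mathcal S_n^*$. Then, as $n\to\infty$,*

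$$\inf_{\check h}\sup_{h\in\mathcal F_n}\mathbb E_h\|\check h-h\|^2=(1+o(1))\,r_n,\tag{12}$$

*where the infimum is over all dealer estimators.*

For independent continuous $T^*$ and $Z^*$, the probability $\mathbb P(T^*\le x\le Z^*)$ in (2) factorizes, and (12) gives Theorems 1 and 2 of EC, including attainability. For a general pair, (12) supplies the sharp lower bound that EC mention as an open problem before their Theorem 4.

### 3.2 Sharp minimax data-driven estimation

We study the estimator of EC without modification. Put $\delta:=1/(\ln n\,\ln\ln n)$. Split $\{0,1,\dots\}$ into consecutive blocks $B_1,B_2,\dots$ of lengths

$$L_k:=1\quad(k\le\lfloor\ln n\rfloor),\qquad L_k:=\lfloor(1+\delta)^k\rfloor+1\quad(k>\lfloor\ln n\rfloor).$$

Let $K_n$ be the first index with $L_1+\dots+L_{K_n}>n^{1/3}\ln\ln n$. Since $R\ge1$ at each jump of $N$, we may define

$$\hat\theta_j:=\int\frac{\varphi_j}{R}\,dN,\qquad\hat d:=\frac nb\int\frac{dN}{R^2},\qquad\hat\Theta_k:=\frac1{L_k}\sum_{j\in B_k}\hat\theta_j^2.\tag{13}$$

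The estimator is

$$\hat h:=\sum_{k=1}^{K_n}\Big(1-\frac{\hat d}{n\hat\Theta_k}\Big)\,I\Big(n\hat\Theta_k>\hat d+\frac1{\ln n}\Big)\sum_{j\in B_k}\hat\theta_j\varphi_j.\tag{14}$$

**Theorem 2** *Let Assumption A hold, and suppose that*

$$\sum_{j\ge1}j^{2\alpha}\langle h_0,\varphi_j\rangle^2<\infty.\tag{15}$$

*Then*

$$\sup_{h\in\mathcal S_n}\mathbb E_h\|\hat h-h\|^2\le(1+o(1))\,r_n.\tag{16}$$

EC assume (15) with an exponent strictly larger than $2\alpha$. Thus Theorem 2 contains their Theorem 3, and it strengthens their Theorem 4 from the optimal rate to the optimal constant.

## 4 Proofs

Throughout, $n$ is sufficiently large and $|\cdot|$ is the Euclidean norm. Constants $C$ do not depend on $n$. They and all $o(1)$ terms are uniform over the hazards and indices under consideration.

We begin with three observations. First, a small perturbation changes $G_{h_0}$, and hence $p_{h_0}$, by a factor between $e^{-b/\ln n}$ and $e^{b/\ln n}$. So there is a constant $g_*>0$ such that, uniformly on $D$ and over small perturbations $q=h-h_0$,

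$$g_h\ge g_*,\qquad h/g_h=(1+o(1))\,v.\tag{17}$$

Second, by the Riemann–Lebesgue lemma, for every integrable $f$ and fixed integer $i\ge0$,

$$(\pi j/b)^{-2i}\int f\,[\varphi_j^{(i)}]^2\longrightarrow\frac1b\int f\qquad(j\to\infty).\tag{18}$$

Third, define a real number $J\asymp n^{1/(2\alpha+1)}$ by the first equality below. The second then follows from (11):

$$\frac dn\Big(\frac\pi b\Big)^{2\alpha}\frac{\alpha J^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=bQ,\qquad r_n=\frac\alpha{\alpha+1}\,\frac{dJ}n.\tag{19}$$

Since $\mathcal S_n^*\subset\mathcal S_n$, it suffices in Theorem 1 to prove the upper bound for $\mathcal S_n$ and the lower bound for $\mathcal S_n^*$.

### Proof of the upper bound in Theorem 1

*The noise.* Let $A$ be the event that the empirical distribution functions of $T$ and $Y$ are both uniformly within $g_*/(2\ln n)$ of their means. Then

$$\mathbb P_h(A^c)\le4\exp\{-ng_*^2/(2\ln^2n)\}.\tag{20}$$

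Put $n_*:=n(1-1/\ln n)$. Since $I(T\le x\le Y)=I(T\le x)-I(Y<x)$, on $A$ we have $R\ge n_*g_h$ throughout $D$. For bounded nonrandom $f$ define, on the whole sample space,

$$W:=\frac1{\max(R,\,n_*g_h)},\qquad\xi(f):=\int fW\,dM,\qquad\xi_j:=\xi(\varphi_j).$$

The process $W$ is predictable. By (17), $W\le C/n$ and $W^2Rh\le(1+o(1))v/n$. Hence (6) gives

$$\mathbb E_h\xi(f)=0,\qquad\mathbb E_h\xi(f)^2\le\frac{1+o(1)}n\int f^2v.\tag{21}$$

Write $\theta_j:=\langle h,\varphi_j\rangle$. On $A$ we have $W=1/R$, and so

$$\hat\theta_j=\theta_j+\xi_j,\qquad\hat d=\frac nb\int W^2\,dN\qquad\text{on }A.\tag{22}$$

*The weights.* We choose weights that are constant on blocks, so that they can be reused for Theorem 2. Let $m_k:=\min B_k$ and $k_0:=\lfloor\ln n\rfloor$. For $k>k_0$, summing a geometric series gives $\delta m_k\ge(1+\delta)^k-(1+\delta)^{k_0+1}$, and the last power tends to one. Also $L_k>n$ once $k\ge2\delta^{-1}\ln n$. Therefore

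$$L_k\le\delta m_k+3\quad\text{for all }k,\qquad K_n\le C\ln^3n.\tag{23}$$

Let $\ell(x):=1$ for $x\le\sqrt J$ and $\ell(x):=(1-(x/J)^\alpha)_+$ for $x>\sqrt J$. Set $\lambda_j:=\ell(m_k)$ for $j\in B_k$. Since $\ell$ is nonincreasing, (23) gives

$$\ell(j)\le\lambda_j\le\ell\big((j-2)/(1+\delta)\big).$$

In particular $\lambda_j=0$ for $j\ge2J$. As $J=O(n^{1/3})$, the weights vanish beyond $B_{K_n}$. Moreover,

$$0\le1-\lambda_j\le(j/J)^\alpha I(j>\sqrt J),\qquad\sum_j\lambda_j^2\le(1+o(1))J\int_0^1(1-x^\alpha)^2dx.\tag{24}$$

The last integral equals $2\alpha^2/[(\alpha+1)(2\alpha+1)]$. By (18), $\sum_{j<2J}|\int\varphi_j^2v-d|=o(J)$. Thus (8), (19), (21) and (24) give, for $h_0+q\in\mathcal S_n$,

$$\sum_j\lambda_j^2\,\mathbb E_h\xi_j^2\le\frac{2\alpha+o(1)}{2\alpha+1}\,r_n,\qquad\sum_j(1-\lambda_j)^2\langle q,\varphi_j\rangle^2\le\frac{bQ}{(\pi J/b)^{2\alpha}}=\frac{r_n}{2\alpha+1}.\tag{25}$$

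*The estimator.* Take

$$\check h:=h_0+\sum_j\lambda_j\big(\hat\theta_j-\langle h_0,\varphi_j\rangle\big)\varphi_j.$$

Its loss is always at most $Cn^3$, because $|\hat\theta_j|\le Cn$. By (20), the event $A^c$ contributes $o(1/n)$ to the risk. On $A$ the loss equals

$$\sum_j\big[\lambda_j\xi_j-(1-\lambda_j)\langle q,\varphi_j\rangle\big]^2.$$

By (21) and (25), the expectation of this sum over the whole sample space is at most $(1+o(1))r_n$. ∎

### Proof of Theorem 2

The first lemma compares the rule used in one block with any linear rule. It involves no probability.

**Lemma 1** *Let $y=\theta+\xi$ in $\mathbb R^L$, let $\theta$ be a multiple of a unit vector $e$, and put $\zeta:=\xi\cdot e$. For $s\ge0$ and $u>0$, let $\tilde y:=(1-s/|y|^2)y$ if $|y|^2>s+u$, and $\tilde y:=0$ otherwise. Then, for every $\lambda\in[0,1]$,*

$$|\tilde y-\theta|^2\le|\lambda y-\theta|^2+2\lambda u+2\zeta^2+\frac2u\big(|\xi|^2-\zeta^2-s\big)^2.\tag{26}$$

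*Proof* Put $t:=y\cdot\xi-s$ and $m:=\max(|y|^2,s+u)$.

Suppose that $|y|^2>s+u$. The vectors $\tilde y-\theta$ and $\lambda y-\theta$ have the same component orthogonal to $y$, and $(\tilde y-\theta)\cdot y=t$. Hence $|\tilde y-\theta|^2\le|\lambda y-\theta|^2+t^2/m$.

Otherwise $\tilde y=0$ and $|y|^2\le m=s+u$. Since $y\cdot\theta=|y|^2-s-t$,

$$|\theta|^2-|\lambda y-\theta|^2=(2\lambda-\lambda^2)|y|^2-2\lambda(s+t)\le2\lambda u-2\lambda t-\lambda^2m\le2\lambda u+t^2/m.$$

Finally, $t=(y\cdot e)\zeta+(|\xi|^2-\zeta^2-s)$, while $m\ge(y\cdot e)^2$ and $m\ge u$. So $t^2/m$ is at most the sum of the last two terms in (26). ∎

The second lemma bounds the last term in (26).

**Lemma 2** *Let Assumption A hold, with $h_0$ bounded on $D$. Let $B$ be a block of length $L$, and let $e$ be a nonrandom function of unit norm in the span of $\{\varphi_j:j\in B\}$. Then, for $h\in\mathcal S_n$,*

$$\mathbb E_h\Big(\sum_{j\in B}\xi_j^2-\xi(e)^2-\frac Lb\int W^2dN\Big)^2\le\frac{CL}{n^2},\tag{27}$$

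*where $C$ does not depend on $B$, $e$ or $h$.*

*Proof* Complete $e$ to an orthonormal basis $e,f_1,\dots,f_{L-1}$ of the span. Then $\sum_{j\in B}\xi_j^2-\xi(e)^2=\sum_i\xi(f_i)^2$. Put

$$\Lambda(x,z):=\sum_if_i(x)f_i(z),\qquad H(x):=\int_{[a,x)}\Lambda(x,z)W(z)\,dM(z).$$

For each $n$, the process $H$ is bounded and predictable. Pathwise integration by parts gives

$$\sum_i\xi(f_i)^2-\frac Lb\int W^2dN=2\int HW\,dM+\int\kappa W^2dN,\qquad\kappa(x):=\Lambda(x,x)-\frac Lb.$$

Since $v$ is now bounded, two applications of (6) yield

$$\mathbb E_h\Big(\int HW\,dM\Big)^2\le\frac Cn\int\mathbb E_hH(x)^2dx\le\frac C{n^2}\iint\Lambda^2=\frac{C(L-1)}{n^2}.$$

For the other term, the double-angle formula gives

$$\kappa=(2b)^{-1/2}\sum_{j\in B,\,j\ge1}\varphi_{2j}-e^2.$$

Also $\int e^4\le\sup e^2\le2L/b$, so $\|\kappa\|^2\le CL$. The process $N$ has at most $n$ jumps, and $W\le C/n$. By the Cauchy–Schwarz inequality and (3),

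$$\mathbb E_h\Big(\int\kappa W^2dN\Big)^2\le\frac C{n^3}\,\mathbb E_h\int\kappa^2dN=\frac C{n^2}\int\kappa^2hg_h\le\frac{CL}{n^2}.\qquad∎$$

We now prove (16). By (15), the cosine series of $h_0$ converges absolutely and uniformly. Thus $h_0$ is bounded on $D$ after a change on a null set. The loss of $\hat h$ is then at most $Cn^3$, and $A^c$ again contributes $o(1/n)$.

On $A$, by (22), the $k$th block of (14) is the vector $\tilde y$ of Lemma 1 with

$$y=(\theta_j+\xi_j)_{j\in B_k},\qquad s=\frac{L_k}b\int W^2dN,\qquad u=\frac{L_k}{n\ln n}.$$

Apply (26) with $\lambda=\ell(m_k)$. Choose $e$ nonrandom, and identify it with the function having these cosine coefficients, so that $\zeta=\xi(e)$. By (21) and (27), the last two terms of (26) have expectation at most $Cn^{-1}\ln n$. The right side of (26) is nonnegative, so we may integrate it over the whole sample space. Summing over the blocks and adding the coefficients beyond $B_{K_n}$ gives

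$$\mathbb E_h\|\hat h-h\|^2\le\sum_j\big[\lambda_j^2\,\mathbb E_h\xi_j^2+(1-\lambda_j)^2\theta_j^2\big]+\frac2{n\ln n}\sum_j\lambda_j+\frac{CK_n\ln n}n.\tag{28}$$

The last two terms are $O(r_n/\ln n)$ and $O(n^{-1}\ln^4n)$, and both are $o(r_n)$. By (15) and (24),

$$\sum_j(1-\lambda_j)^2\langle h_0,\varphi_j\rangle^2\le J^{-2\alpha}\sum_{j>\sqrt J}j^{2\alpha}\langle h_0,\varphi_j\rangle^2=o(J^{-2\alpha})=o(r_n).$$

Since $\theta_j=\langle h_0,\varphi_j\rangle+\langle q,\varphi_j\rangle$, the triangle inequality and (25) bound the first sum in (28) by $(1+o(1))r_n$. ∎

### Proof of the lower bound in Theorem 1

Fix $\varepsilon\in(0,1/6)$. Constants and $o(1)$ terms may now depend on $\varepsilon$.

*The prior.* Choose an infinitely differentiable function $w$, with compact support in $(a,a+b)$, such that $d_w:=b^{-1}\int w^2$ and $\rho:=(w^2/v-1)_+$ satisfy

$$(1-\varepsilon)d\le d_w\le d,\qquad\|w\|_\infty^2\int\rho\le\varepsilon bd.\tag{29}$$

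To find it, take a bounded $w_0$ with $0\le w_0\le\sqrt v$ and $(1-\varepsilon)d<b^{-1}\int w_0^2<d$. Approximate $w_0$ almost everywhere by uniformly bounded smooth functions with compact support in $(a,a+b)$. Since $1/v$ is bounded, dominated convergence gives (29).

Choose also an even, continuously differentiable, compactly supported density $\nu$ with variance $\sigma^2<1$ and Fisher information at most $1+\varepsilon$. For example, take a normal density with variance in $(1/(1+\varepsilon),1)$, multiply it by the square of a sufficiently wide smooth even cutoff, and normalize. Neither $w$ nor $\nu$ depends on $n$.

From now on, $j$ runs over the integers in $[\varepsilon J,J)$. Let $\Phi_j(x):=\int_a^x\varphi_j$ and $\psi_j:=(w\Phi_j)'$. For a vector $c=(c_j)$ put

$$F_c:=\sum_jc_j\Phi_j,\qquad q_c:=(wF_c)'=\sum_jc_j\psi_j.$$

For each $i=0,\dots,\alpha+1$, the functions $\Phi_j^{(i)}$ are orthogonal and bounded by $CJ^{i-1}$. Hence

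$$\|F_c^{(i)}\|\le CJ^{i-1}|c|,\qquad\|F_c^{(i)}\|_\infty\le CJ^{i-1/2}|c|.\tag{30}$$

By the Leibniz rule, $\psi_j^{(i)}=w\varphi_j^{(i)}+O(J^{i-1})$ uniformly on $D$ for $0\le i\le\alpha$. So (18) gives

$$\langle\psi_j,w\varphi_j\rangle=d_w+o(1),\quad\|w\varphi_j\|^2=d_w+o(1),\quad\|\psi_j^{(\alpha)}\|^2=(\pi j/b)^{2\alpha}(d_w+o(1)).\tag{31}$$

Set

$$\mu_j:=1-(j/J)^\alpha,\qquad\tau_j^2:=\frac{(J/j)^\alpha-1}n,\qquad\text{so that}\quad n+\tau_j^{-2}=\frac n{\mu_j}.\tag{32}$$

The random hazard is $h=h_0+q_\beta$, where $\beta_j:=\tau_jU_j$ and the $U_j$ are independent with density $\nu$. Below, $\mathbb P$ and $\mathbb E$ refer to the joint law of $\beta$ and the sample.

*The prior concentrates on $\mathcal S_n^*$.* We have $\tau_j^2\le C/n$, and thus $|\beta|^2\le CJ/n$. By (30),

$$\|q_\beta\|^2\le C_0r_n,\qquad\|q_\beta\|_\infty\le CJn^{-1/2}\le Cn^{-1/6}\tag{33}$$

for a constant $C_0$. Further, $q_\beta$ vanishes outside the support of $w$ and integrates to zero. Only the last condition in (9) can therefore fail.

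Write $\|q_\beta^{(\alpha)}\|^2=U^\top\Gamma U$, where $\Gamma_{jk}:=\tau_j\tau_k\langle\psi_j^{(\alpha)},\psi_k^{(\alpha)}\rangle$. By (31), (29), a Riemann sum and (19),

$$\mathbb E\,U^\top\Gamma U=\sigma^2\,\frac{d_w+o(1)}n\Big(\frac\pi b\Big)^{2\alpha}\sum_j(J^\alpha j^\alpha-j^{2\alpha})\le(\sigma^2+o(1))\,bQ.$$

By (30), $\|q_c^{(\alpha)}\|\le CJ^\alpha|c|$. So the eigenvalues of $\Gamma$, at most $J$ in number, lie between $0$ and $CJ^{2\alpha}/n\le C/J$. Consequently

$$\operatorname{Var}(U^\top\Gamma U)=\sum_j\Gamma_{jj}^2\operatorname{Var}(U_j^2)+2\sigma^4\sum_{j\ne k}\Gamma_{jk}^2\le C\operatorname{tr}\Gamma^2\le C/J.$$

Since $\sigma^2<1$, Chebyshev's inequality gives $\mathbb P(h_0+q_\beta\notin\mathcal S_n^*)\to0$.

Now let $\check h$ be any dealer estimator with finite maximal risk. Let $\check q$ be the projection of $\check h-h_0$ onto the ball $\{f:\|f\|^2\le C_0r_n\}$. By (33), projection does not increase the distance to $q_\beta$, and $\|\check q-q_\beta\|^2\le4C_0r_n$. Thus, uniformly in $\check h$,

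$$\sup_{h\in\mathcal S_n^*}\mathbb E_h\|\check h-h\|^2\ge\mathbb E\|\check q-q_\beta\|^2-o(r_n).\tag{34}$$

*The information.* By (4), the joint density of $\beta$ and the sample is continuously differentiable and compactly supported in $\beta$, with bounded derivatives for each $n$. Let $S_j$ be its logarithmic derivative in $\beta_j$.

Differentiate the logarithm of (4) in the direction $c$. The factor $p_h$ contributes a constant, and a score has mean zero. Hence the score of one observation is the centered version of

$$\frac{\Delta q_c(Y)}{h(Y)}-(wF_c)(Y)=\frac{\Delta\,(wF_c')(Y)}{h(Y)}+O(J^{-1/2}|c|),$$

where the remainder is bounded uniformly by (30). By (3) and (17), the leading term has second moment

$$\int(wF_c')^2\frac{g_h}h=(1+o(1))\int(F_c')^2\frac{w^2}v.$$

Here $w^2/v$ is bounded, $w^2/v\le1+\rho$, and $\|F_c'\|=|c|$. So the score of one observation has variance at most $(1+o(1))|c|^2+\int(F_c')^2\rho$.

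Given $\beta$, the scores of the $n$ observations are independent and centered. The score of the prior has second moment at most $(1+\varepsilon)\sum_jc_j^2\tau_j^{-2}$. Adding these contributions and using (32), we obtain for all $c$

$$\mathbb E\Big(\sum_jc_jS_j\Big)^2\le(1+\varepsilon)\,n\sum_j\frac{c_j^2}{\mu_j}+n\int\Big(\sum_jc_j\varphi_j\Big)^2\rho.\tag{35}$$

*The Bayes risk.* We follow the proof of the van Trees inequality, testing the error against the random function

$$V(x):=\frac{w(x)}n\sum_j\mu_jS_j\varphi_j(x).$$

Since $\check q$ depends only on the sample, integration by parts in $\beta_j$ gives $\mathbb E\{\langle\check q-q_\beta,w\varphi_j\rangle S_j\}=\langle\psi_j,w\varphi_j\rangle$. By (31),

$$\mathbb E\langle\check q-q_\beta,V\rangle=\frac{d_w+o(1)}n\sum_j\mu_j.\tag{36}$$

Next apply (35) with $c_j=\mu_j\varphi_j(x)$, multiply by $w^2(x)/n^2$, and integrate in $x$. In the term containing $\rho$, bound $w^2$ by its supremum and use orthonormality. This yields

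$$\begin{aligned}\mathbb E\|V\|^2&\le\frac{1+\varepsilon}n\sum_j\mu_j\|w\varphi_j\|^2+\frac{\|w\|_\infty^2}n\sum_j\mu_j^2\int\varphi_j^2\rho\\&\le\frac{(1+\varepsilon)d_w+2\varepsilon d+o(1)}n\sum_j\mu_j,\end{aligned}\tag{37}$$

where the second line uses (29), (31), $\varphi_j^2\le2/b$ and $\mu_j^2\le\mu_j$. Since $\|f\|^2\ge2\langle f,V\rangle-\|V\|^2$ for every $f$, relations (36), (37) and (29) give

$$\mathbb E\|\check q-q_\beta\|^2\ge\frac{(1-\varepsilon)d_w-2\varepsilon d-o(1)}n\sum_j\mu_j\ge(1-4\varepsilon-o(1))\,\frac dn\sum_j\mu_j.$$

Finally,

$$\frac1J\sum_j\mu_j\longrightarrow\int_\varepsilon^1(1-x^\alpha)\,dx\ge(1-2\varepsilon)\frac\alpha{\alpha+1}.$$

By (19) and (34), the minimax risk over $\mathcal S_n^*$ is at least $(1-6\varepsilon-o(1))r_n$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
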